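# Size-Independent Stability of Multi-sensor State Estimation with Coded Measurements and Independent Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a large linear system, observed by many sensors over channels with independent losses, can be estimated with an error bound independent of its size. We assume bounded system matrices, normalized Gaussian noise, $m$ outputs per sensor and arrival probabilities at least $p$. No sparsity, locality or symmetry is assumed. We prove that such a bound is achievable if and only if a Hautus-type margin is bounded away from zero. Necessity holds for all causal coders. Sufficiency holds for one fixed linear code with packet dimension greater than $m/p+1$. For every packet dimension below $m/p$, we construct a family that satisfies the margin condition and on which all linear coders fail. Under the margin condition, scalar packets suffice for uniformly observable systems and for normal state matrices. However, Gaussian coding weights of long period, drawn independently at each sensor, can fail even when every state is measured.

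**Keywords:** Networked state estimation, Sensor fusion, Packet loss, Large-scale systems, Linear coding.

## 1 Introduction

We consider a linear system monitored by a large number of sensors. Each sensor sees a small part of the state, encodes its measurements, and sends packets to a central estimator over its own lossy channel. The estimator forms the minimum mean-square error (MMSE) estimate. For a large system, a finite error is a weak guarantee. The error, the packet dimension and the coder memory should all stay bounded as the system grows.

Stability for a system of fixed size is well understood. For raw measurements, a critical loss probability was established in [1] and characterized in increasing generality in [2,3,4]. Processing at the sensor relaxes the requirement on the channel, whether the sensor sends a local estimate [5] or a linear combination of recent measurements [6,7].

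Two works are closest to ours. Gupta, Martins and Baras [8] found necessary and sufficient stability conditions for two sensors with general processing, and discussed the extension to more sensors. Sui, Marelli, Sun and Fu [9] treated any number of sensors using random linear codes. They showed that, as the code period grows, the stability condition ceases to depend on the packet dimension, so that scalar packets suffice. These results provide no error bound uniform in the system size, and the window required in [9] can be as long as the state dimension. The importance of this distinction in high-dimensional filtering is stressed in [10].

Two obstacles arise when the size is unbounded. First, the number of groups of sensors that may be silent together is unbounded, so a union bound over them is useless. Second, the Jordan decomposition, on which the analysis of [4,9] rests, has no uniform conditioning.

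We work with system matrices of bounded norm, $m$ outputs per sensor, and independent losses with arrival probabilities at least $p$. Our contributions are as follows.

1. We give a necessary and sufficient condition, with no gap, for a size-independent error bound. It is attained by a linear code that depends only on a few scalar bounds and needs no acknowledgments. The resulting threshold can differ from the limit of the fixed-size thresholds.
2. We determine, to within one scalar, the packet dimension that linear coders need in the worst case. Any dimension above $m/p+1$ suffices, and any dimension below $m/p$ fails on some family.
3. We show that scalar packets attain the condition for uniformly observable systems and for normal state matrices. We also give uniformly observable systems on which raw measurements, and the Gaussian design of [9] with a long period, have an error growing at least as the square root of the state dimension.

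The main tool, which replaces the union bound, is Lemma 7.

Section 2 states the problem and Section 3 describes the code. Section 4 contains the stability results. Section 5 compares the code with raw and randomly coded measurements, Section 6 gives an example, and Section 7 concludes. The longer proofs are in the Appendix.

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, ${}^*$ for the conjugate transpose and $\preceq$ for the semidefinite order. Empty products equal one, and $0^{-1/2}=\infty$.

## 2 Problem statement

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t^i=C^ix_t+v_t^i,\quad i=1,\dots,N,$$
where $x_t\in\mathbb R^n$, $y^i_t\in\mathbb R^m$, and $x_0,w_t,v^i_t$ are independent standard Gaussian vectors. Let $C$ stack the matrices $C^i$.

Sensor $i$ sends a packet $z^i_t$, which arrives exactly if $\gamma^i_t=1$ and is lost if $\gamma^i_t=0$. The variables $\gamma^i_t$ are independent of each other and of the noises, with $\mathbb P(\gamma^i_t=1)=p_i=1-q_i$. All parties may share an independent random seed. The estimator's information $\mathcal F_t$ consists of the seed and all pairs $(\gamma^i_s,\gamma^i_sz^i_s)$ with $s<t$. Put
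$$P_t=\operatorname{Cov}(x_t\mid\mathcal F_t),\qquad \bar P=\limsup_{t\to\infty}\|\mathbb EP_t\|.$$

In a *causal coder*, $z^i_t$ is any measurable function of $y^i_0,\dots,y^i_t$ and $\mathcal F_t$, of any dimension. In a *linear coder of dimension $c$*,
$$z^i_t=\sum_{s\le t}H^i_{t,s}y^i_s\in\mathbb R^c,$$
where the weights may depend on the system, the seed and all past losses.

For $\Lambda\ge1$ and $0<p<1$, let $\mathcal C(\Lambda,m,p)$ be the class of systems with
$$\|A\|\le\Lambda,\qquad\|C\|\le\Lambda,\qquad p_i\ge p\ \text{ for all } i.$$
The sizes $n$ and $N$ are arbitrary.

**Definition 2.** A family of systems, each equipped with a coder, is *uniformly stable* if $\bar P$ is bounded over the family.

Our goal is to decide which families in $\mathcal C(\Lambda,m,p)$ can be made uniformly stable, and with what packet dimension.

## 3 The coding scheme

The code has integer parameters $k\le h$ and $T$, with $T$ a multiple of $h$. Block $j$ is the time interval $[jT,(j+1)T)$. A measurement $y^i_t$ has *priority* if $(t\bmod h)<k$. The priority times are the same for all sensors.

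At the end of block $j$, each sensor forms two polynomials. The coefficients of $f_1$ are the $mkT/h$ entries of its priority measurements in that block. The coefficients of $f_2$ are all $mT$ entries of its measurements in the block. At time $(j+1)T+t$, with $0\le t<T$, it sends
$$\big(f_1(t),\ f_2((c-1)t+1),\ \dots,\ f_2((c-1)t+c-1)\big)\in\mathbb R^c.\tag{1}$$
It sends zeros in block $0$. For $c=1$, only $f_1(t)$ is sent.

This is a linear coder with period $T$ and window at most $2T$. By interpolation, any $mkT/h$ packets of block $j+1$ determine the priority measurements of block $j$. If $c>1$, any $mT/(c-1)$ or more packets determine all its measurements. The two layers are a real-valued instance of priority encoding [11].

## 4 Uniform stability analysis for the MMSE estimator

### 4.1 Necessary and sufficient condition

For a set $S$ of sensors, let $q_S=\prod_{i\in S}q_i$. Let $C_{-S}$ be $C$ with the rows of the sensors in $S$ set to zero.

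**Definition 3.** The *margin* of a system is
$$\delta_*=\inf\big(\|(\lambda I-A)x\|^2+\|C_{-S}x\|^2\big)^{1/2},$$
where the infimum is over unit vectors $x\in\mathbb C^n$, sets $S$ (possibly empty) and $\lambda\in\mathbb C$ with $|\lambda|^2q_S\ge1$.

**Remark 4.** The infimum is attained. Hence $\delta_*>0$ if and only if every eigenpair $(\lambda,x)$ of $A$ satisfies
$$|\lambda|^2\prod_{i:\,C^ix\ne0}q_i<1.\tag{2}$$
This is the fixed-size condition of [8] and of the long-period limit in [9]. The margin also accounts for approximate eigenvectors, as does the distance to uncontrollability [12].

**Theorem 5.** Fix $\Lambda,m,p$ and an integer $c>m/p+1$.

(a) For every system in $\mathcal C(\Lambda,m,p)$ and every causal coder,
$$\bar P\ge\frac p5\log_{2\Lambda}\frac1{\delta_*}.$$
In particular, $\bar P=\infty$ if $\delta_*=0$.

(b) For every $\delta\in(0,1]$ there exist $k,h,T$ and $K$, depending only on $\Lambda,m,p,c,\delta$, such that the code (1) gives $\sup_t\|\mathbb EP_t\|\le K$ for every system in $\mathcal C(\Lambda,m,p)$ with $\delta_*\ge\delta$.

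Consequently, a family in $\mathcal C(\Lambda,m,p)$ can be made uniformly stable if and only if its margins are bounded away from zero.

Part (a) uses the following standard formula.

**Lemma 6.** Let $\Omega$ be a fixed set of pairs $(s,i)$ with $s<t$, and let $P^\Omega_t$ be the covariance of $x_t$ given $\{y^i_s:(s,i)\in\Omega\}$. Then, for $f\in\mathbb C^n$,
$$f^*P^\Omega_tf=\max_{u\neq0}\frac{|f^*u_t|^2}{\mathcal E(u)},\qquad
\mathcal E(u)=\|u_0\|^2+\sum_{s<t}\|u_{s+1}-Au_s\|^2+\sum_{(s,i)\in\Omega}\|C^iu_s\|^2,$$
where $u=(u_0,\dots,u_t)$ ranges over complex sequences.

*Proof.* Stack $x_0$, the $w_s$ with $s<t$, and the $v^i_s$ with $(s,i)\in\Omega$ into a standard Gaussian vector. Its conditional covariance is the orthogonal projection onto the kernel of the measurement map. That kernel is parametrized by $x_0=u_0$, $w_s=u_{s+1}-Au_s$ and $v^i_s=-C^iu_s$. Such an element has squared norm $\mathcal E(u)$ and produces $x_t=u_t$. ∎

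*Proof of Theorem 5(a).* We may assume $\delta_*<1$. Take $\delta\in(\delta_*,1)$ and a triple $(x,S,\lambda)$ in Definition 3 with value at most $\delta$. Then $1\le|\lambda|\le2\Lambda$. Let $t$ be large.

Suppose first that $S\neq\emptyset$. Let $E_j$ be the event that the last arrival from $S$ before time $t$ occurs at time $t-j-1$. Then
$$\mathbb P(E_j)=q_S^j(1-q_S)\ge p|\lambda|^{-2j}.$$
On $E_j$, given the seed and the losses, all received packets are functions of the measurements other than $y^i_s$ with $i\in S$ and $s\ge t-j$. Apply Lemma 6 to these measurements, with $u_s=\lambda^{s-t+j}x$ for $s\ge t-j$ and $u_s=0$ before. We have $\mathcal E(u)\le1+\delta^2(2\Lambda)^{2j}$, which is at most $2$ for $0\le j\le\log_{2\Lambda}(1/\delta)$. Each such $j$ contributes at least $p/2$ to $x^*(\mathbb EP_t)x$.

If $S=\emptyset$, reveal all measurements. Take $j=\lceil1/\delta\rceil$ and $u_s=\max\{0,1-(t-s)/j\}\lambda^{s-t}x$. Then $\mathcal E(u)\le j(1/j+\delta)^2\le8\delta$, so
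$$x^*(\mathbb EP_t)x\ge\frac1{8\delta}\ge\frac e8\ln\frac1\delta\ge\frac15\log_{2\Lambda}\frac1\delta.$$
In both cases the claim follows by letting $\delta\downarrow\delta_*$. ∎

Part (b) requires averaging over outage patterns without counting them. The next lemma does this. Its proof combines exponential conjugation, in the manner of Combes and Thomas [13], with a change of basis on the sample space akin to the recording technique of [14].

**Lemma 7.** Let $\sigma_1,\dots,\sigma_N$ be independent with values in $\{0,1,2\}$. Let $\Gamma(\sigma)=\operatorname{diag}(\Gamma^1(\sigma_1),\dots,\Gamma^N(\sigma_N))$, where each $\Gamma^i(a)$ is an orthogonal projection. Let $\|B\|,\|O\|\le K_0$, with $B$ square and $K_0\ge1$, and put
$$F(\sigma)=B\big(I+O^\top\Gamma(\sigma)O\big)^{-1},\qquad\tau=1/(88K_0^3).$$
Suppose that an integer $J\ge1$ and weights $\omega_i(a)\ge\omega_i(0)=1$ satisfy
$$\|F(\sigma)\|\le\tfrac14\prod_i\omega_i(\sigma_i)\quad\text{for all }\sigma\in\{0,1,2\}^N,\tag{3}$$
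$$\mathbb P(\sigma_i=a)\,\omega_i(a)^{2J}\le\tau^2\quad\text{for all } i \text{ and } a=1,2.\tag{4}$$
Then $\|\mathbb E[F(\sigma)^J(F(\sigma)^J)^\top]\|\le4^{-J}$.

*Proof.* For a given $i$, put $\pi_a=\mathbb P(\sigma_i=a)$, $v=(\sqrt{\pi_1},\sqrt{\pi_2})^\top$, $W_i=\operatorname{diag}(1,\omega_i(1),\omega_i(2))$ and
$$R_i=\begin{bmatrix}\sqrt{\pi_0}&-v^\top\\ v&I-vv^\top/(1+\sqrt{\pi_0})\end{bmatrix}.$$
The matrix $R_i$ is orthogonal. In row $a\ge1$, the entries of $R_i^{\pm1}-I$ have modulus at most $\sqrt{\pi_a}$. In row $0$ they have modulus at most $\tau$. Hence (4) gives
$$\|W_i^jR_i^{\pm1}W_i^{-j}-I\|\le3\tau,\qquad0\le j\le J.\tag{5}$$

Let $e_\sigma$ denote the standard basis vectors of $(\mathbb R^3)^{\otimes N}$. Define
$$\mathbf R=\bigotimes_iR_i,\quad \mathbf W=\bigotimes_iW_i,\quad \boldsymbol\Gamma=\sum_\sigma\Gamma(\sigma)\otimes e_\sigma e_\sigma^\top,\quad \mathbf F=\sum_\sigma F(\sigma)^\top\otimes e_\sigma e_\sigma^\top.$$
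Omitting tensor factors equal to the identity, $\mathbf F=(I+O^\top\boldsymbol\Gamma O)^{-1}B^\top$. The vector $\mathbf Re_0$ has entries $\sqrt{\mathbb P(\sigma)}$, and $\mathbf We_0=e_0$. So, for every vector $f$,
$$\mathbb E\|(F(\sigma)^\top)^Jf\|^2=\|\mathbf F^J(f\otimes\mathbf Re_0)\|^2=\|(\mathbf R^{-1}\mathbf F\mathbf R)^J\mathbf W^{-J}(f\otimes e_0)\|^2.$$
With $\mathbf F_j=\mathbf W^j\mathbf R^{-1}\mathbf F\mathbf R\mathbf W^{-j}$, the last operator equals
$$(\mathbf F_0\mathbf W^{-1})(\mathbf F_1\mathbf W^{-1})\cdots(\mathbf F_{J-1}\mathbf W^{-1}).$$
It suffices to bound each factor by $1/2$.

Since $\mathbf R$ and $\mathbf W$ commute with $B$ and $O$, we have $\mathbf F_j=(I+O^\top\boldsymbol\Gamma_jO)^{-1}B^\top$, where $\boldsymbol\Gamma_j=\mathbf W^j\mathbf R^{-1}\boldsymbol\Gamma\mathbf R\mathbf W^{-j}$. Now $\boldsymbol\Gamma$ is block diagonal over the sensors, and its $i$-th block acts on only the $i$-th copy of $\mathbb R^3$. That block has norm at most one and commutes with $W_i$. The $i$-th block of $\boldsymbol\Gamma_j$ is therefore obtained by multiplying it on the left and right by the two matrices in (5). Taking the maximum over the blocks,
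$$\|\boldsymbol\Gamma_j-\boldsymbol\Gamma\|\le(1+3\tau)^2-1\le11\tau.$$
As $\|(I+O^\top\boldsymbol\Gamma O)^{-1}\|\le1$, a Neumann series gives $\|\mathbf F_j-\mathbf F\|\le22\tau K_0^3=1/4$. Finally, $\|\mathbf W^{-1}\|\le1$, and $\|\mathbf F\mathbf W^{-1}\|\le1/4$ by (3). ∎

*Proof of Theorem 5(b).* See Appendix B.

### 4.2 The required packet dimension

For a fixed system, scalar packets suffice under (2) [9]. We now show that this is false for uniform stability.

Call a system *layered* if it has the following structure. The state is divided into nodes, which are arranged in layers. The matrix $A$ maps each layer into the next and the last one to zero. Each sensor measures the whole state of a node of its own. The restriction of $A$ to the nodes without a sensor has norm at most $1/2$.

**Lemma 8.** Every layered system in $\mathcal C(\Lambda,m,p)$ has $\delta_*\ge\frac12(2\Lambda)^{-s-1}$, where $s=2\ln(2\Lambda)/\ln\frac1{1-p}$.

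*Proof.* Only $|\lambda|\le2\Lambda$ matters, and then $|\lambda|^2q_S\ge1$ forces $|S|\le s$. Let $\Pi$ project onto the nodes that have no sensor outside $S$, so that $\|C_{-S}x\|=\|(I-\Pi)x\|$. At most $s$ of the layer-to-layer blocks of $A\Pi$ have norm above $1/2$. Hence $\|(A\Pi)^t\|\le(2\Lambda)^s2^{-t}$, and $\|(\lambda I-A\Pi)^{-1}\|\le2(2\Lambda)^s$ for $|\lambda|\ge1$. The claim follows from
$$\|(\lambda I-A\Pi)x\|\le\|(\lambda I-A)x\|+\Lambda\|C_{-S}x\|.\tag{6}$$
∎

**Theorem 9.** Let $c<m/p$. There exist $\Lambda$ and a family in $\mathcal C(\Lambda,m,p)$, with all $p_i=p$ and margins bounded away from zero, that is not uniformly stable under any choice of linear coders of dimension $c$.

*Proof.* See Appendix C.

The coders in Theorem 9 may be designed for each system, have unlimited memory and use acknowledgments. Thus, in the worst case, linear coding needs a mean throughput $pc$ large enough to carry the entire measurement stream.

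### 4.3 A sufficient condition for scalar packets

In the systems of Theorem 9, an error that has been amplified can travel for a long time through nodes without sensors. The next assumption excludes this. Let $O_\nu x$ stack $C^iA^tx$ for $0\le t<\nu$, grouped by sensor.

**Assumption 10.** There are an integer $\nu$ and constants $K_1$ and $r\in(0,1)$ such that, for all $x$ and all $t\ge0$,
$$\|A^tx\|^2\le K_1^2\big(r^{2t}\|x\|^2+\|O_\nu A^tx\|^2\big).$$

**Theorem 11.** For systems satisfying Assumption 10, Theorem 5(b) holds with $c=1$, where $k,h,T,K$ now also depend on $\nu,K_1,r$.

*Proof.* See Appendix B.

**Corollary 12.** Consider a family in $\mathcal C(\Lambda,m,p)$. Suppose either that it is uniformly observable, meaning $\|x\|\le K_1\|O_\nu x\|$ for all $x$ with common $\nu$ and $K_1$, or that every $A$ is normal. If some causal coders make the family uniformly stable, then so does a single scalar code (1).

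*Proof.* By Theorem 5(a), the margins are bounded below. It remains to verify Assumption 10, which is immediate in the observable case.

In the normal case, Step 1 of Appendix B with $S=\emptyset$ gives
$$\|A^\nu y\|\le K\theta^\nu\|y\|+K_\nu\|O_\nu y\|$$
for all $y$ and $\nu$, with $\theta<1$ and constants common to the family. Put $r=\theta^{1/2}$, choose $\nu$ with $K\theta^\nu\le r^\nu/2$, and let $y=A^tx$. If $\|A^\nu y\|\ge r^\nu\|y\|$, then $\|y\|\le2r^{-\nu}K_\nu\|O_\nu y\|$. Otherwise $\|y\|\le r^t\|x\|$, because $j\mapsto\|A^jx\|$ is log-convex for normal $A$. ∎

## 5 Comparison with raw and randomly coded measurements

For $m=c=1$, the design simulated in [9] is
$$z^i_t=\sum_{l=1}^LH^i_{t,l}y^i_{t-l+1},\tag{7}$$
where the weights are $T$-periodic and, within one period, independent standard Gaussian.

We test it on the complete $b$-ary tree of depth $D\ge1$. Each of its $n$ nodes has a scalar state and its own sensor:
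$$x^i_{t+1}=\sum_{j\text{ child of }i}x^j_t+w^i_t,\qquad y^i_t=x^i_t+v^i_t,\qquad p_i=p.$$
Here $C=I$ and $\|A\|=\sqrt b$. Since $A$ is nilpotent, condition (2) holds trivially.

**Proposition 13.** For every $p\in(0,1)$ there exist $b$ and $\zeta>0$ with the following properties.

(a) One scalar code (1) keeps $\bar P$ bounded over all depths.

(b) Raw measurements give $\bar P\ge\zeta\sqrt n/2$.

(c) For every depth and every window $L$, the probability that the drawn code (7) has $\bar P\ge\zeta\sqrt n/2$ tends to one as $T\to\infty$.

*Proof.* Part (a) follows from Lemma 8 and Theorem 11. For (b) and (c), see Appendix D.

The reason is that a parent's state depends on the sum of its children's states. A linear functional of this sum is known when all children report that same functional, which (1) arranges and independent weights do not. Körner and Marton [15] found a similar advantage of common codes for computing sums.

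## 6 Example

Consider $N\ge4$ scalar subsystems coupled through their mean:
$$A=2I+\tfrac1N\mathbf 1\mathbf 1^\top,\qquad C=I,\qquad q_i=q,\qquad\Lambda=3.$$
The eigenvector $\mathbf 1$ has eigenvalue $3$ and is seen by all sensors. Eigenvectors with eigenvalue $2$ are orthogonal to $\mathbf 1$, so the sparsest are seen by two sensors. Thus (2) reads $q<1/2$ for every $N\ge4$.

If $q\ge1/4$, the choice $S=\{1\}$, $\lambda=2$, $x=e_1$ gives $\delta_*\le N^{-1/2}$. By Theorem 5(a), every causal coder then has
$$\bar P\ge\frac{1-q}{10}\log_6N.$$

Now let $q<1/4$. The empty set has value at least one in Definition 3. A nonempty $S$ requires $|\lambda|\ge q^{-1/2}>2$. With $s$ and $\Pi$ as in the proof of Lemma 8, we have $\|A\Pi\|\le2+\sqrt{s/N}$, so (6) bounds the margin below for large $N$. The finitely many remaining margins are positive by (2), and Theorem 11 applies.

Hence the threshold for uniform stability is exactly $q=1/4$, although the threshold of every member is $q=1/2$.

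## 7 Conclusion

For systems with bounded matrices and sensor dimension, and independent losses with arrival probabilities bounded below, we characterized when the estimation error can be bounded independently of the size. A fixed linear code attains the condition. In the worst case, linear coders need a packet dimension of $m/p$, to within one scalar, while scalar packets suffice for uniformly observable systems and normal state matrices.

The range $m/p\le c\le m/p+1$ remains open. Our constants are large and have not been optimized. As in [8,9], received packets are treated as exact real vectors.

## Appendix A. Two auxiliary lemmas

The first lemma is a uniform version of the Hautus test. For bounded Hilbert space operators this kind of result is classical (see [16]). We include a direct proof.

**Lemma 14.** Let $\|A\|,\|C\|\le\Lambda$ and $0<\delta\le1$. Suppose that $\|(\lambda I-A)x\|^2+\|Cx\|^2\ge\delta^2\|x\|^2$ for all $x$ and all $|\lambda|\ge1$. Then some matrix $L$ satisfies $\|L\|\le K$ and $\sup_t\|(A-LC)^t\|\le K$, with $K$ depending only on $\Lambda$ and $\delta$.

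*Proof.* Choose an integer $h$ with $(\Lambda+2)\sqrt{2/h}\le\delta/4$, and put $\eta=\delta/(4h(\Lambda+1))$. For $t\in\mathbb Z$, define
$$a_t=\max\{1,\Lambda+2+\eta\min(t,0)\},\qquad b_t=\min\{1,\Lambda+2-a_t\}.$$
On square-summable sequences, let
$$(\mathcal Tv)_t=(a_tv_{t+1}-Av_t,\ b_tCv_t),$$
and let $\mathcal T_s$ be the same operator with coefficients frozen at $(a_s,b_s)$. Either $b_s=1$ or $a_s>\Lambda+1$, so Parseval's identity gives $\|\mathcal T_sv\|\ge\delta\|v\|$.

Let $\Pi_s$ restrict a sequence to $[s,s+h)$. The commutator of $\mathcal T$ and $\Pi_s$ involves only $v_s$ and $v_{s+h}$, and freezing changes the relevant coefficients by at most $h\eta$. Thus
$$\delta\|\Pi_sv\|\le\|\Pi_s\mathcal Tv\|+(\Lambda+2)\big(\|v_s\|^2+\|v_{s+h}\|^2\big)^{1/2}+\tfrac\delta4\|\Pi_sv\|.$$
Taking the $\ell^2$ norm over $s$ and dividing by $\sqrt h$ gives $\|v\|\le(2/\delta)\|\mathcal Tv\|$.

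Take a sequence $u$ as in Lemma 6, with all measurements present. Shift it to end at time $0$. Extend it by zero in the past and by $u_t=A^tu_0$ for $t>0$. Put $g_t=\prod_{j<t}a_j^{-1}\le1$ and $v_t=g_tu_t$. Then $v$ is square summable and
$$(\mathcal Tv)_t=g_t(u_{t+1}-Au_t,\ b_tCu_t),$$
which vanishes for $t\ge0$. Hence $\|u_0\|^2\le K\mathcal E(u)$, where $K=4/(\delta g_0)^2$ depends only on $\Lambda$ and $\delta$.

By Lemma 6, the lossless Kalman prediction covariances are bounded by $KI$. They are nondecreasing, so they converge to some $P\preceq KI$. With $L$ the limiting Kalman gain,
$$P=(A-LC)P(A-LC)^\top+I+LL^\top.$$
Therefore $P\succeq I$, $\|L\|^2\le K$ and $\|(A-LC)^t\|^2\le K$. ∎

**Lemma 15.** Let $0<\theta<\rho<1$. Let $M=M_0+E$, where $\|M_0^t\|\le K_0\theta^t$ for all $t$, $\|E\|\le K_0$ and $\operatorname{rank}E\le d_0$. Then there is a monic polynomial $\chi$ of degree $d\ge1$, with roots of modulus at most $\|M\|$, such that
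$$\|\chi(M)M^t\|\le K\rho^t\quad\text{for all }t\ge0.$$
Here $d$ and $K$ depend only on $K_0,d_0,\theta,\rho$.

*Proof.* All constants below depend only on these four quantities. Write $E=UV$ with inner dimension $d_0$, $\|U\|\le K_0$ and $\|V\|\le1$. Fix $\theta<\rho_1<\rho_2<\rho$, and put
$$R(z)=(zI-M_0)^{-1},\qquad\Delta(z)=\det(I-VR(z)U).$$
On $|z|\ge\rho_1$, both $\Delta$ and
$$\Delta(z)(zI-M)^{-1}=\Delta R+RU\operatorname{adj}(I-VRU)VR$$
are analytic and bounded by a constant. Moreover, $\Delta(\infty)=1$ and the zeros of $\Delta$ there are eigenvalues of $M$.

By Jensen's formula in the variable $1/z$, the number of zeros of $\Delta$ in $|z|\ge\rho_2$, with multiplicity, is at most a constant $d$. Let $\chi$ have these zeros, and its remaining zeros at the origin. The function $g(z)=z^d\Delta(z)/\chi(z)$ is analytic on $|z|\ge\rho_1$, has no zeros on $|z|\ge\rho_2$, and satisfies $g(\infty)=1$. It is bounded by a constant $K'$ on $|z|=\rho_1$, and hence outside that circle. Harnack's inequality for $\ln(K'/|g|)$ then bounds $1/|g|$ on $|z|\ge\rho$.

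Consequently, $\chi(z)(zI-M)^{-1}=z^dg(z)^{-1}\Delta(z)(zI-M)^{-1}$ is analytic for finite $|z|\ge\rho$, and is bounded by a constant on $|z|=\rho$. The result follows by shrinking the contour to that circle in
$$\chi(M)M^t=\frac1{2\pi\mathrm i}\oint z^t\chi(z)(zI-M)^{-1}dz.$$
∎

## Appendix B. Proofs of Theorems 5(b) and 11

We treat both theorems together, calling the second the scalar case. The parameters are chosen in this order: $k$, then $h$, then a frame length $\ell$ divisible by $h$, and finally $T=J\ell$. The letter $K$ denotes constants depending only on the data in the theorem. The constants $K_h$ may also depend on $h$, and $K_\ell$ on $h$ and $\ell$.

**Step 1: observers.** Put
$$\theta=1-\frac{\delta}{4\Lambda},\qquad \mu_i=\min\{q_i^{-1/2},2\Lambda\},\qquad\mu_S=\prod_{i\in S}\mu_i.$$
Then $\mu_i\ge\mu_*:=\min\{(1-p)^{-1/2},2\}>1$. Define $\beta\in(0,1)$ by $(2\Lambda)^\beta=\theta^{-1/2}$. Let $\rho=\theta^{1/2}$, or $\rho=\max\{\theta^{1/2},r\}$ in the scalar case. We claim that for every $S$ there is $L_S$ with $\|L_S\|\le K$ and
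$$\|(A-L_SC_{-S})^t\|\le K\big(\theta\min\{\mu_S,2\Lambda\}\big)^t\le K\big(\rho\mu_S^{1-\beta}\big)^t.\tag{8}$$

If $\mu_S\ge2\Lambda$, take $L_S=0$. Otherwise $\mu_S=q_S^{-1/2}$. Every $\lambda$ with $|\lambda|\ge\theta\mu_S$ is then within $\delta/2$ of a point admitted for $S$ in Definition 3. So Lemma 14, with bounds $2\Lambda$ and $\delta/(4\Lambda)$, applies to the pair $(A,C_{-S})/(\theta\mu_S)$. This proves the first inequality in (8). The second follows from $\min\{\mu_S,2\Lambda\}\le(2\Lambda)^\beta\mu_S^{1-\beta}$.

**Step 2: outage patterns.** Fix a block, and count the arrivals from sensor $i$ in the next block. Set:

- $\sigma_i=2$ if there are fewer than $mkT/h$;
- $\sigma_i=1$ if there are at least $mkT/h$ but fewer than $mT/(c-1)$, a value not used in the scalar case;
- $\sigma_i=0$ otherwise.

Divide the block into $J$ frames of length $\ell$. On the $m\ell$ measurement entries of sensor $i$ in a frame, let $\Gamma^i(2)=0$, and let $\Gamma^i(1)$ project onto the priority entries. Let $\Gamma^i(0)=I$, or $\Gamma^i(0)=\Gamma^i(1)$ in the scalar case. In every frame, the estimator recovers the entries selected by $\Gamma(\sigma)$.

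Put $\alpha=\frac12(p-\frac m{c-1})^2$, or $\alpha=1$ in the scalar case, and define
$$\omega_i(0)=1,\qquad\omega_i(1)=e^{\alpha\ell},\qquad\omega_i(2)=\mu_i^{(1-\beta)\ell}.$$
Choose an integer $s_0$ with $\min\{e^\alpha,\mu_*^{1-\beta}\}^{s_0}\ge2\Lambda$.

In Steps 3 and 4, fix a pattern $\sigma$ such that $U=\{i:\sigma_i\ne0\}$ has at most $s_0$ elements. Write $S=\{i:\sigma_i=2\}$ and $\mathcal Y(x)=\|\Gamma(\sigma)O_\ell x\|$.

**Step 3: an approximate recurrence.** We show that there are constants $d\le k$, independent of $h$ and $\ell$, with the following property. For every multiple $t<\ell$ of $h$, there is a monic polynomial $\chi$ of degree $d$, with coefficients bounded by $K$, such that
$$\|\chi(A)A^tx\|\le K\rho^t\|x\|+K_\ell\mathcal Y(x)\quad\text{for all }x.\tag{9}$$

For Theorem 5(b), let $M=A-L_\emptyset C_{-U}$. It differs from $A-L_\emptyset C$ by a matrix of rank at most $ms_0$ and norm at most $K$. Take $\chi$ and $d$ from Lemma 15, and put $k=d$. For $j\le\ell$,
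$$A^jx-M^jx=\sum_{l<j}M^{j-1-l}L_\emptyset C_{-U}A^lx.$$
This has norm at most $K_\ell\mathcal Y(x)$, because all measurements of the sensors outside $U$ are selected. Hence (9) holds.

In the scalar case, put $d=\nu ms_0+1$ and $k=d+\nu$. Recall that if $\|Xx\|\le\|Yx\|$ for all $x$, then $X=ZY$ with $\|Z\|\le1$. Assumption 10 therefore gives
$$A^t=R+GO_\nu A^t,\qquad\|R\|\le K_1r^t,\quad\|G\|\le K_1.$$
Split $O_\nu=O'+O''$, where $O'$ keeps the rows of the sensors in $S$. Let $M=AGO'$ and $\xi_j=A^{t+j}x$. Applying the last identity to $A^jx$ and multiplying by $A$, we get
$$\xi_{j+1}=M\xi_j+ARA^jx+AGO''\xi_j.$$
For $j<d$, the vector $O''\xi_j$ consists of selected priority entries. Hence
$$\|\xi_j-M^j\xi_0\|\le K\big(r^t\|x\|+\mathcal Y(x)\big),\qquad j\le d.$$
The matrix $M$ has rank less than $d$. By the Cayley–Hamilton theorem on its range, it is annihilated by a monic $\chi$ of degree $d$ with roots bounded by $\|M\|\le K$. This gives (9).

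**Step 4: verification of (3).** Choose $\kappa\in(0,\beta)$ so small that
$$(e/\kappa)^\kappa\mu_*^{-2(\beta-\kappa)}<1,\tag{10}$$
and fix an integer $h\ge mk/\kappa$.

For $0\le j<h$, divide $z^j=a(z)\chi(z)+b(z)$ with $\deg b<d$. The coefficients of $a$ and $b$ are bounded by $K_h$. For $t$ as in Step 3,
$$C_{-S}A^{t+j}x=C_{-S}a(A)\chi(A)A^tx+C_{-S}b(A)A^tx.$$
The last term is a combination of selected priority entries. Thus (9) yields
$$\|C_{-S}A^tx\|\le K_h\rho^t\|x\|+K_\ell\mathcal Y(x)\quad\text{for all }0\le t<\ell.$$
With $A_S=A-L_SC_{-S}$, we have $A^\ell=A_S^\ell+\sum_{t<\ell}A_S^{\ell-1-t}L_SC_{-S}A^t$. Using (8) and $\mu_S\le(2\Lambda)^{s_0}$, we obtain
$$\|A^\ell x\|\le K_h\ell\rho^\ell\mu_S^{(1-\beta)\ell}\|x\|+K_\ell\mathcal Y(x).\tag{11}$$

Fix a multiple $\ell\ge2$ of $h$ with $K_h\ell\rho^\ell\le1/8$. With the constant $K_\ell$ of (11), set $O=8K_\ell O_\ell$ and $B=A^\ell$ in Lemma 7.

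For a unit vector $f$, let $x=(I+O^\top\Gamma(\sigma)O)^{-1}f$. Then $\|x\|^2+\|\Gamma(\sigma)Ox\|^2=x^\top f$, so $\|x\|\le1$ and $K_\ell\mathcal Y(x)\le1/8$. Since $\mu_S^{(1-\beta)\ell}\le\prod_i\omega_i(\sigma_i)$, inequality (11) proves (3) when $|U|\le s_0$. When $|U|>s_0$,
$$\|F(\sigma)\|\le\Lambda^\ell\le\tfrac14(2\Lambda)^\ell\le\tfrac14\prod_i\omega_i(\sigma_i).$$
So (3) holds for all patterns.

**Step 5: verification of (4).** The bounds on $\|B\|$ and $\|O\|$, and hence $\tau$, are now fixed and independent of $J$. Hoeffding's inequality gives
$$\mathbb P(\sigma_i=1)\,\omega_i(1)^{2J}\le e^{-4\alpha T}e^{2\alpha T}.$$
If $\sigma_i=2$, at most $\kappa T$ packets arrive. Since $q_i\le\mu_i^{-2}$,
$$\mathbb P(\sigma_i=2)\,\omega_i(2)^{2J}\le\binom T{\lfloor\kappa T\rfloor}q_i^{(1-\kappa)T}\mu_i^{2(1-\beta)T}\le\Big[(e/\kappa)^\kappa\mu_*^{-2(\beta-\kappa)}\Big]^T.$$
By (10), both bounds tend to zero. Fix $J$ so that (4) holds.

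**Step 6: an estimator.** Let $Y_t$ stack the measurements of the frame starting at $t$, multiplied by the same factor $8K_\ell$ as $O$. Starting from $\check x_0=0$, define
$$\check x_{t+\ell}=A^\ell\check x_t+F(\sigma)O^\top\Gamma(\sigma)(Y_t-O\check x_t),$$
where $\sigma$ is the pattern of the block containing that frame. The error $e_j=x_{jT}-\check x_{jT}$ satisfies
$$e_{j+1}=F(\sigma)^Je_j+\eta_j.$$
Given $\sigma$, the term $\eta_j$ is a linear function, of norm at most $K$, of the noises in block $j$.

The error $e_j$ depends only on earlier noises and on the losses in blocks up to $j$, whereas $\sigma$ depends on the losses in block $j+1$. Lemma 7 therefore gives
$$\|\mathbb Ee_{j+1}e_{j+1}^\top\|\le\tfrac14\|\mathbb Ee_je_j^\top\|+K,$$
so these norms are bounded by a constant.

For $(j+1)T\le t<(j+2)T$, the estimate $A^{t-jT}\check x_{jT}$ is a function of $\mathcal F_t$ and has expected error covariance at most $KI$. For $t<T$, the same holds for the estimate zero. The MMSE estimator does at least as well. ∎

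## Appendix C. Proof of Theorem 9

**The family.** Fix $\varepsilon\in(pc/m,1)$, and put $a=4^{1/(1-\varepsilon)}$ and $\Lambda=a+1$. For each depth $D\ge1$, let
$$T=\Big\lceil\frac{pcD}{\varepsilon m-pc}\Big\rceil,\qquad d=\lceil128a^4mT\rceil,$$
so that $pc(T+D)\le\varepsilon mT$.

The system has layers $0,\dots,D$. Layer $s$ has $n_s$ nodes, each with state in $\mathbb R^m$. Layer $D$ has $n_D=2Dd$ nodes and no sensors. For $s<D$, layer $s$ has two nodes for each sign vector $u\in\{\pm1\}^{n_{s+1}}$: a node $(u,0)$ without a sensor and a node $(u,1)$ with one. Layer $0$ is driven by noise only. Node $j$ of layer $s+1$ obeys
$$x^j_{t+1}=2^{-n_{s+1}/2}\sum_uu_j\big(\tfrac12x^{(u,0)}_t+a\,x^{(u,1)}_t\big)+w^j_t.$$
The matrix $2^{-n_{s+1}/2}[u_j]_{j,u}$ has orthonormal rows. Hence $\|A\|\le\Lambda$, the system is layered, and Lemma 8 bounds its margin below independently of $D$.

**Reduction.** Fix a linear coder and $t_0\ge1$. Reveal to the estimator the seed, all losses, $x_0$ and all noises, except those forming the state of layer $0$ at times $t_0,\dots,t_0+T-1$. Also give it all packets received before time $t_0+T+D$.

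The unknown part of the state of a node in layer $s$ is confined to the $T$ times starting at $t_0+s$. Call this vector in $\mathbb R^{mT}$ its *signal*. The packets of sensor $(u,1)$ reveal the inner products of its signal with a subspace $\mathcal H_u\subseteq\mathbb R^{mT}$. Packets sent before $t_0$ carry no unknown, so
$$\mathbb E\dim\mathcal H_u\le pc(T+D)\le\varepsilon mT.\tag{12}$$

Condition on the seed and the losses. Let $G_s$ be the covariance of the signals of layer $s$ given the packets of the earlier layers. We construct $mT\times mT$ matrices $g_s\succ0$ such that
$$\phi^\top G_s\phi\ge\phi^\top(I\otimes g_s)\phi\quad\text{on a subspace of codimension at most }sd.\tag{13}$$
For $s=0$, take $g_0=I$.

**Induction.** Let $\phi=(\phi_j)$ be a functional on layer $s+1$, and put $\phi(u)=\sum_ju_j\phi_j$. By Gaussian conditioning, $\phi^\top G_{s+1}\phi=\psi^\top G_s\psi$, where
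$$\psi=2^{-n_{s+1}/2}\big(\tfrac12\phi(u),\ a(\phi(u)-h_u)\big)_u$$
and the regression vectors $h_u\in\mathcal H_u$ depend linearly on $\phi$. Requiring $\psi$ to lie in the subspace of (13) thus imposes at most $sd$ linear constraints on $\phi$.

Let $\tilde\phi_j=g_s^{1/2}\phi_j$, and let $X_u$ be the orthogonal projection onto the orthogonal complement of $g_s^{1/2}\mathcal H_u$. Write $\operatorname{av}$ for the average over $u$. Under the above constraints,
$$\phi^\top G_{s+1}\phi\ge\operatorname{av}\Big[\tfrac14\|\tilde\phi(u)\|^2+a^2\tilde\phi(u)^\top X_u\tilde\phi(u)\Big]=\tilde\phi^\top\Big(\tfrac14I+a^2I\otimes\bar X+a^2Z\Big)\tilde\phi.$$
Here $\bar X=\operatorname{av}X_u$, and the symmetric matrix $Z$ has blocks $Z_{jj}=0$ and $Z_{jl}=\operatorname{av}[u_ju_lX_u]$ for $j\neq l$.

The functions $u_ju_l$ with $j<l$ are orthonormal. Bessel's inequality therefore gives
$$\|Z\|_F^2\le2\operatorname{av}\|X_u\|_F^2\le2mT.$$
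So $Z$ has at most $d$ eigenvalues below $-1/(8a^2)$. After imposing at most $d$ further constraints, we obtain (13) for $s+1$ with
$$g_{s+1}=g_s^{1/2}\big(\tfrac18I+a^2\bar X\big)g_s^{1/2}.$$

**Growth.** For $\xi\in[0,1]$, the weighted arithmetic–geometric mean inequality gives $\frac18+a^2\xi\ge a^{2\xi}/8$. Also, (12) gives $\mathbb E\operatorname{tr}\bar X\ge(1-\varepsilon)mT$. Hence
$$\mathbb E\ln\det g_{s+1}-\mathbb E\ln\det g_s\ge mT\big((1-\varepsilon)\ln a^2-\ln8\big)=mT\ln2.$$
By Jensen's inequality, $\mathbb E\|g_D\|\ge2^D$.

The top eigenspace of $I\otimes g_D$ has dimension at least $n_D$, so it meets the subspace of (13) in dimension at least $n_D/2$. Thus $\mathbb E\operatorname{tr}G_D\ge2^Dn_D/2$. Since we only added information, we also have
$$\mathbb E\operatorname{tr}G_D\le n_DmT\max_{0\le t<T}\|\mathbb EP_{t_0+D+t}\|.$$
As $t_0$ is arbitrary, $\bar P\ge2^D/(2mT)$ for every linear coder of dimension $c$. This tends to infinity with $D$, because $T=O(D)$. ∎

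## Appendix D. Proof of Proposition 13(b) and (c)

Choose $\eta\in(0,1]$ with $p(1+\eta)<1$. Put $\zeta=1-\sqrt{p(1+\eta)}$ and take an integer $b\ge2/(\zeta^2\eta)$. Let $T\ge L$.

**A cyclic model.** Let the leaves carry independent standard Gaussian vectors indexed by $\mathbb Z/T\mathbb Z$, and let each other node carry the sum of its children's vectors. For each $t$, independently with probability $p$, a node with vector $f$ reveals $\sum_lH_{t,l}f_{t-l+1}$. All weights are independent standard Gaussian.

For a given node, let $G$ be the covariance of its vector given the data of its strict descendants. Let $\Sigma$ be the covariance when its own data are included. The laws of $G$ and $\Sigma$ are invariant under cyclic shifts and coordinate sign changes. Hence $\mathbb EG=gI$ and $\mathbb E\Sigma=g'I$ for scalars $g,g'$.

We prove by induction on the height that
$$\mathbb E\operatorname{tr}G^2\le(1+\eta)Tg^2,\qquad g'\ge\zeta g.$$
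The first inequality holds at the leaves, where $G=I$. Suppose it holds at a node. We have $\Sigma=G^{1/2}(I-\Pi)G^{1/2}$ for an orthogonal projection $\Pi$ with $\mathbb E\operatorname{tr}\Pi\le pT$. The Cauchy–Schwarz inequality gives $\mathbb E\operatorname{tr}(G\Pi)\le(1-\zeta)Tg$, which is the second inequality. Moreover,
$$\mathbb E\operatorname{tr}\Sigma^2\le\mathbb E\operatorname{tr}G^2\le2\zeta^{-2}Tg'^2.$$
The parent's matrix $G$ is the sum of $b$ independent copies of $\Sigma$. Its mean is $bg'I$, and the expected trace of its square is at most $T(bg')^2(1+2/(\zeta^2b))$. This closes the induction.

Since $\zeta^2b\ge2$ and $n\le2b^D$, the root satisfies
$$T^{-1}\mathbb E\operatorname{tr}\Sigma\ge\zeta(\zeta b)^D\ge\zeta\sqrt n.$$

Let $V=T^{-1}\mathbb E[\operatorname{tr}\Sigma\mid H]$ at the root. One scalar observation reduces $\operatorname{tr}\Sigma$ by at most $b^D\le n$. So changing one of the $nT$ independent weight vectors changes $V$ by at most $n/T$. The Efron–Stein inequality gives $\operatorname{Var}V\le n^3/T$.

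**The actual system.** Let $t_0$ be a positive multiple of $T$. Reveal $x_0$ and all noises, except those forming the leaf states at times $t_0+t$ with $0\le t<T-L$. For a node of height $s$, only the packets sent at times $t_0+s+t$, with $0\le t<T$, involve the unknowns. Their weights cover exactly one period.

The resulting information is that of the cyclic model, together with the last $L$ entries of every leaf vector. These are at most $nL$ further scalars. Averaging the root's error over $T$ consecutive times, and letting $t_0\to\infty$, we find that the drawn code satisfies
$$\bar P\ge V-n^2L/T.$$
Chebyshev's inequality proves (c). For $L=1$ the weights are almost surely nonzero, so (7) is equivalent to raw transmission for every $T$. This proves (b). ∎
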